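# INCONSISTENCY OF NEAREST NEIGHBOR REGRESSION ONTO BROWNIAN, GAMMA AND POSITIVE-INDEX LÉVY COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Lévy process on $[0,1]$, viewed in $\mathbb L^2$, and let $Y$ be a bounded random variable. We ask whether the $k$-nearest neighbor estimate of $r(x)=\mathbb E(Y|X=x)$, computed from $n$ observations with $k\to\infty$ and $k/n\to0$, is consistent. Suppose that $X$ has a Gaussian part, or that its mean number of jumps larger than $\varepsilon$ is $\varepsilon^{-\beta+o(1)}$ with $\beta>0$. We construct a compact set $A$, of probability arbitrarily close to 1, which has density zero at each of its points. For $Y=\mathbf 1_A(X)$, the estimate converges to 0. The same holds for Brownian motion with the uniform norm, so Lebesgue's density theorem fails on the classical Wiener space. In $\mathbb L^2$, we prove failure along a subsequence for gamma-type processes and, when $k$ is nondecreasing in $n$, for every Lévy process of positive Blumenthal–Getoor index. By contrast, the estimate is consistent for compound Poisson processes whose jump law has no singular continuous part. Within the tempered stable family, consistency for all bounded $Y$ is therefore equivalent to finite activity.

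**Mathematics Subject Classification.** 62G08, 60G51, 28A15, 28C20.

**Keywords and phrases.** Regression estimation, nearest neighbors, Lévy process, Wiener measure, density theorem.

## 1. INTRODUCTION

### 1.1. Local averaging in functional regression

Let $\mathscr S$ be a separable normed space, and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathscr S\times\mathbb R$, with $Y$ bounded. A standard way to estimate $r(x)=\mathbb E(Y|X=x)$ is to average the responses of the $k$ observations closest to $x$. When $\mathscr S=\mathbb R^d$, Stone [22] proved that this is consistent whatever the law of $(X,Y)$, provided $k\to\infty$ and $k/n\to0$.

For curves, the answer depends on the law $\mu$ of $X$. Let $B(x,\rho)$ denote the closed ball. Without continuity of $r$, the consistency theorems rest on the *Besicovitch condition*

$$\lim_{\rho\to0}\frac1{\mu(B(x,\rho))}\int_{B(x,\rho)}|r-r(x)|\,\mathrm d\mu=0\quad\text{for }\mu\text{-almost all }x,\tag{1.1}$$

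or on variants of it. See Cérou and Guyader [10], Abraham *et al.* [1], Forzani *et al.* [13] and Pestov [19]. For indicator functions, (1.1) is Lebesgue's density theorem.

Tišer [23] proved (1.1) for bounded functions and Gaussian measures on a Hilbert space whose covariance eigenvalues decrease extremely fast. Preiss [20] constructed a Gaussian measure for which the density theorem fails, and Preiss, Riss and Tišer [21] one for which it fails uniformly. These counterexamples use spectra designed for the purpose. We know of no earlier answer for Wiener measure, or for the standard jump processes of infinite activity.

### 1.2. From Poisson to Lévy covariates

Cadre and Truquet [9] estimated $r$ for a Poisson covariate by means of the Wiener–Itô decomposition, an approach continued in [3, 8]. Their rate is faster than the nearest neighbor rates of Biau *et al.* [5]. They attribute this to the fact that nearest neighbors ignore the law of $X$, and they propose Lévy covariates as the next case to study.

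We show that for many Lévy covariates the two methods differ even at the level of consistency. A chaos estimate based on the law of $X$ is always consistent. On the other hand, let $X$ be for instance a Brownian motion or a stable process, and let $\eta>0$. We find a compact set $A$ with $\mu(A)\ge1-\eta$ and

$$\lim_{\rho\to0}\ \sup_{x\in A}\ \frac{\mu(A\cap B(x,\rho))}{\mu(B(x,\rho))}=0 .$$

Thus most of the sample lies in $A$, while almost none of the neighbors of a new observation do. For the noiseless response $Y=\mathbf 1_A(X)$, the mean squared error of the nearest neighbor estimate tends to $\mu(A)$.

Section 2 states the results. They are proved in Section 3, with the help of the lemmas of Section 4.

## 2. REGRESSION ESTIMATES

### 2.1. Model and heuristic

*The model.* The covariate is a real Lévy process on $[0,1]$, with Gaussian variance $\sigma^2$, Lévy measure $\nu$ and arbitrary drift. No moments are assumed. Unless otherwise stated, $\mathscr S=\mathbb L^2([0,1])$ with its usual norm. We write $\mu(A|B)=\mu(A\cap B)/\mu(B)$ and $\bar\nu(\varepsilon)=\nu(|z|>\varepsilon)$. When $\sigma=0$, the Blumenthal–Getoor index is

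$$\beta=\inf\Big\{p>0:\int_{|z|\le1}|z|^p\nu(\mathrm dz)<\infty\Big\}=\limsup_{\varepsilon\to0}\frac{\ln(1+\bar\nu(\varepsilon))}{\ln(1/\varepsilon)} .$$

When $\sigma>0$, we put $\beta=2$.

*Heuristics.* A neighbor $X'$ of $X$ is drawn from $\mu(\,\cdot\,|B(X,\rho))$. Suppose that $X$ is centered Gaussian with eigenvalues $\lambda_i$, and replace the indicator of the ball by the weight $\exp(-s\|X'-X\|^2)$. The $i$th coordinate of $X'$ then has variance

$$\lambda_i\big(1-a_i(1-a_i)\big),\qquad a_i=\frac{2s\lambda_i}{1+2s\lambda_i}.$$

So the neighbor is too smooth at the frequencies where it stops following $X$. If there are many such frequencies, $X'$ can be told from a typical path without looking at $X$. The set $A$ will consist of paths that are typical at the relevant scales.

Gaussian shells already appear in the constructions of [20, 21], and the atypicality of a matching codeword is known in lossy compression (Zamir and Rose [24]). Here the effect has to be established for true balls and without independent Hilbert coordinates.

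### 2.2. The estimators

The nearest neighbor estimate is

$$\hat r_{n,k}(x)=\frac1k\sum_{i=1}^nY_i\,\mathbf 1\{X_i\text{ is among the }k\text{ observations nearest to }x\},$$

with ties broken by index. An estimate $\hat r$ is *consistent* if $\mathbb E(\hat r(X)-r(X))^2\to0$.

For comparison, Itô's theorem [16] provides an orthonormal basis $(\chi_j)$ of $\mathbb L^2(\mu)$ made of multiple stochastic integrals. When $\mu$ is known, the chaos estimate $\sum_{j\le J}\big(n^{-1}\sum_iY_i\chi_j(X_i)\big)\chi_j$ has mean squared error at most

$$\frac{J\|Y\|_\infty^2}{n}+\sum_{j>J}\Big(\int r\chi_j\,\mathrm d\mu\Big)^2 .$$

It is therefore consistent when $J\to\infty$ and $J/n\to0$. For classification, there are also consistent rules that do not use $\mu$ (see [14]).

### 2.3. Results

Each result uses one of the following assumptions.

**H1.** $\beta>0$.

**H2.** Either $\sigma>0$, or $\bar\nu(\varepsilon)=\varepsilon^{-\beta+o(1)}$ as $\varepsilon\to0$, with $\beta>0$.

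**H3.** $\sigma=0$, and $\nu$ has the density $f(z)=c_\pm|z|^{-1}\mathrm e^{-\lambda_\pm|z|}$ for $\pm z>0$, where $c_\pm\ge0$, $c_++c_->0$ and $\lambda_\pm>0$.

**H4.** $\sigma=0$, $\nu$ is finite, and for $\nu$-almost all $z$,
$$\limsup_{t\to0}\frac{\nu([z-2t,z+2t])}{\nu([z-t,z+t])}<\infty .$$

H2 implies H1. It covers Brownian motion with arbitrary jumps added, as well as stable, normal inverse Gaussian and Meixner processes. H3 describes the gamma-type processes, including variance gamma, which have infinite activity and index 0. H4 holds for the Poisson process, and for every compound Poisson process whose jump law has no singular continuous part.

Throughout, $(k_n)$ is a sequence of positive integers with $k_n/n\to0$.

**Theorem 2.1.** *Assume one of the following:*

*(i) H2 holds;*

*(ii) $X$ is a standard Brownian motion, and $\mathscr S$ is the space of continuous functions vanishing at 0, with any norm such that $\|\cdot\|_{\mathbb L^1}\le\|\cdot\|\le\|\cdot\|_\infty$.*

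*Then, for every $\eta\in(0,1)$, there exist $\gamma,\rho_0>0$ and a compact subset $A$ of the support of $\mu$ such that $\mu(A)\ge1-\eta$ and*

$$\mu(A|B(x,\rho))\le\exp(-\rho^{-\gamma})\qquad\text{for all }x\in A,\ 0<\rho\le\rho_0 .\tag{2.1}$$

*For $Y=\mathbf 1_A(X)$ and every $(k_n)$,*

$$\mathbb E\max_{k\le k_n}\hat r_{n,k}(X)\to0,\qquad\text{and so}\qquad\mathbb E\big(\hat r_{n,k_n}(X)-r(X)\big)^2\to\mu(A).\tag{2.2}$$

Because of the maximum in (2.2), no data-driven choice of $k\le k_n$ helps. By (2.1), the moving window estimate (with $0/0=0$) also tends to 0, for every vanishing sequence of bandwidths.

In this example, $\hat r_{n,k}$ is the proportion of neighbors that lie in $A$. Hence, for *any* bounded response, the nearest neighbor estimate asymptotically disregards all the responses observed on $A$.

If failure is required only along a subsequence, the regularity in H2 can be dropped, and the gamma case can be treated too.

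**Theorem 2.2.** *Assume either that H1 holds and $(k_n)$ is nondecreasing, or that H3 holds. For every $\eta\in(0,1)$ there is a compact subset $A$ of the support of $\mu$, with $\mu(A)\ge1-\eta$, such that*

$$\liminf_{\rho\to0}\mu(A|B(x,\rho))=0\qquad\text{for all }x\in A,$$

*and, for $Y=\mathbf 1_A(X)$,*

$$\limsup_{n\to\infty}\mathbb E\big(\hat r_{n,k_n}(X)-r(X)\big)^2\ge1-\eta .$$

**Theorem 2.3.** *Under H4, condition (1.1) holds for every bounded measurable $r$. If $k_n\to\infty$, then $\hat r_{n,k_n}$ is consistent for every bounded $Y$.*

Applying Theorems 2.1, 2.2 and 2.3 to $\alpha>0$, $\alpha=0$ and $\alpha<0$ respectively gives the exact boundary in the tempered stable family.

**Corollary 2.4.** *Let $\sigma=0$ and $\nu(\mathrm dz)=c_\pm|z|^{-1-\alpha}\mathrm e^{-\lambda_\pm|z|}\mathrm dz$ for $\pm z>0$, with $\alpha<2$ and $c_\pm,\lambda_\pm$ as in H3. Let $k_n\to\infty$. Then $\hat r_{n,k_n}$ is consistent for every bounded $Y$ if and only if $\alpha<0$, that is, if and only if $X$ has finitely many jumps.*

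The regression functions in our counterexamples are discontinuous, as they must be. We do not settle the processes of index 0 outside H3 and H4, and we do not address the minimax question raised in [9].

## 3. PROOFS OF THEOREMS 2.1–2.3

The letters $c,C$ denote positive constants that may vary between occurrences. We set

$$M(\varepsilon)=\frac1{\varepsilon^2}\Big(\sigma^2+\int_{|z|\le\varepsilon}z^2\nu(\mathrm dz)\Big),\qquad\bar M(\varepsilon)=1+\sup_{\varepsilon\le t\le1}M(t),\qquad u_x(\rho)=-\ln\mu(B(x,\rho)).$$

Since $\varepsilon^2M(\varepsilon)$ is nondecreasing and $\nu(\varepsilon/2<|z|\le\varepsilon)\le4M(\varepsilon)$, we have, for $\varepsilon\le1\le\lambda$,

$$\bar M(\varepsilon/\lambda)\le\lambda^2\bar M(\varepsilon),\qquad\bar\nu(\varepsilon)\le C\bar M(\varepsilon)\ln(\mathrm e/\varepsilon).\tag{3.1}$$

Each of the next three lemmas produces a typical set that balls of a given scale nearly avoid. They are proved after the theorems.

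**Lemma 3.1.** *There is a universal constant $C_*$ with the following property. Let $m\ge C_*$ and $\varepsilon_0,\varepsilon_1,\varepsilon_2>0$ satisfy*

$$m\le M(\varepsilon_l)\le m^{11/10}\quad(l=0,1,2),\qquad(\varepsilon_0/\varepsilon_2)^2\le m^{1/10}.\tag{3.2}$$

*Then there is a Borel set $G\subset\mathbb L^2$ with $\mu(G)\ge1-\mathrm e^{-\sqrt m}$ such that $\mu(G|B(x,\rho))\le\mathrm e^{-\sqrt m}$ whenever*

$$\varepsilon_2\le\rho\le\frac{\varepsilon_0}{C_*},\qquad u_x(\rho)\le\frac{M(\varepsilon_1)}{C_*},\qquad\frac{\rho^2}{\varepsilon_1^2}M(\varepsilon_1)\le\frac{M(\varepsilon_2)}{C_*}.\tag{3.3}$$

**Lemma 3.2.** *For every $L>0$ there are $\delta,c>0$ with the following property. Let $\gamma_D$ be the standard Gaussian measure on $\mathbb R^D$, let $N\le D$, and let $K$ be a symmetric convex body such that $\gamma_D(K/2)\ge\mathrm e^{-LN}$ and $\sum_{i\le N}|w_i|\le N/10$ for all $w\in K$. Then, with $G=\{y:\sum_{i\le N}y_i^2\ge(1-\delta)N\}$,*

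$$\int\gamma_D(G|x+K)\,\gamma_D(\mathrm dx)\le\mathrm e^{-cN},\qquad\int\gamma_D(x+K)^{-1/2}\gamma_D(\mathrm dx)\le\mathrm e^{3LN/2}.$$

**Lemma 3.3.** *Assume H3 and let $\delta>0$. For every sufficiently large $m$ there is a Borel set $G$ with $\mu(G)\ge1-\delta$ such that $\mu(G|B(x,\rho))\le\delta$ whenever $x\in G$ and $|u_x(\rho)-m^2|\le m$.*

**Proof of Theorem 2.1(i), and of Theorem 2.2 under H1.** By (3.1), the function $g(t)=\ln\bar M(\mathrm e^{-t})$ is nondecreasing and 2-Lipschitz. If $\sigma>0$, then $g(t)/t\to2$. If $\sigma=0$, then $M(\varepsilon)\le\varepsilon^{-p}\int_{|z|\le1}|z|^p\nu(\mathrm dz)$ for $p\le2$ and $\varepsilon\le1$. Together with (3.1), this shows that $\limsup g(t)/t=\beta$, and that the limit exists under H2.

By the Arzelà–Ascoli theorem there are $T_j\to\infty$ such that $g(T_j\,\cdot)/T_j$ converges locally uniformly to a nondecreasing 2-Lipschitz function $\phi$, with $\phi(0)=0$ and $\phi(1)=\beta$. Such a function has a positive derivative somewhere. After multiplying the $T_j$ by a constant and passing to a subsequence, we may assume that $T_j\ge j$ and that the new limit satisfies $\phi(1)>0$ and $\phi'(1)>0$. Under H2 we simply take $T_j=j$ and $\phi(t)=\beta t$.

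Let $\omega>0$ be small and $\theta=\phi'(1)\omega/20$. Then $\phi$ takes strictly increasing values at $1-3\theta,1-2\theta,\dots,1+2\theta,1+\omega$, and

$$\phi(1+2\theta)+6\theta\le\phi(1)+10\theta<\phi(1+\omega).\tag{3.4}$$

If $\phi(t)<\phi(t')$, the definition of $\bar M$ gives, for large $j$, some $\varepsilon\in[\mathrm e^{-t'T_j},\mathrm e^{-tT_j}]$ with $\ln M(\varepsilon)=(\phi(t')+o(1))T_j$. Choose $\varepsilon_0,\varepsilon_1,\varepsilon_2$ in this way, from the pairs

$$(t,t')=(1-3\theta,1-2\theta),\qquad(1+\theta,1+2\theta),\qquad(1+\theta,1+\omega).$$

With $m_j=\exp(0.99\,\phi(1)T_j)$, condition (3.2) holds if $\omega$ is small enough and $j$ is large. Let $G_j$ be the set given by Lemma 3.1, and put

$$R_j=[\mathrm e^{-(1+\theta)T_j},\mathrm e^{-(1-\theta)T_j}].$$

We have $\sum_j\mu(G_j^c)<\infty$. By Lemma 4.3 and inner regularity, there are $j_0$, $\rho_1>0$ and a compact set $A\subset\bigcap_{j\ge j_0}G_j$ with $\mu(A)\ge1-\eta$ and

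$$u_x(\rho)\le\bar M(\rho)\ln^5(1/\rho)\qquad(x\in A,\ \rho\le\rho_1).\tag{3.5}$$

For large $j$, condition (3.3) holds for all $x\in A$ and $\rho\in R_j$. Its first part follows from the choice of $\varepsilon_0$ and $\varepsilon_2$, its second from (3.5) and $\phi(1+\theta)<\phi(1+2\theta)$, and its third from (3.4). Therefore

$$\mu(A|B(x,\rho))\le\exp(-\sqrt{m_j})\qquad(x\in A,\ \rho\in R_j).\tag{3.6}$$

Spheres are $\mu$-null by Lemma 4.2(iii).

Under H2, the intervals $R_j$ cover all small radii, so (3.6) gives (2.1) with $\gamma=\beta/5$. By (3.1) and (3.5), $u_x(\rho)=O(\rho^{-3})$ on $A$. Lemma 4.4(i) and dominated convergence give (2.2).

Under H1, (3.6) gives the assertion on densities. Let $x\in A$. At the right endpoint of $R_j$, (3.5) yields $\ln u_x\le(\phi(1-\theta)+o(1))T_j$. At the left endpoint, Lemma 4.2(ii), applied with the $\varepsilon$ attached to the pair $(1-\theta,1)$, yields $\ln u_x\ge(\phi(1)+o(1))T_j$.

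Since $(k_n)$ is nondecreasing, $\ln(n/k_n)$ tends to infinity with upward steps at most 1. So there are $n_j\to\infty$ with

$$\Big|\ln\frac{n_j}{k_{n_j}}-\exp\Big(\frac{\phi(1-\theta)+\phi(1)}2\,T_j\Big)\Big|\le1 .$$

For large $j$, the radii occurring in Lemma 4.4(ii) all lie in $R_j$. Hence $\mathbb E\hat r_{n_j,k_{n_j}}(X)\to0$. We conclude with

$$\mathbb E\big(\hat r_{n,k}(X)-r(X)\big)^2\ge\mu(A)-2\,\mathbb E\hat r_{n,k}(X).\tag{3.7}$$
∎

**Proof of Theorem 2.1(ii).** All balls have positive measure. Since Gaussian measures are log-concave [6], each $u_x$ is convex on $(0,\infty)$. In particular it is continuous, so spheres are null.

Let $N=4^j$, $t_j=2^{-j}/50$ and $\rho\in[t_j/4,t_j]$. For $i\le N$, put

$$\psi_i(t)=\sqrt{2N}\,\sin\big(\pi(Nt-i+1)\big)\mathbf 1_{[(i-1)/N,\,i/N]}(t),\qquad\ell_i(y)=-\int_0^1\psi_i'\,y\,\mathrm dt .$$

The variables $\ell_i(X)=\int\psi_i\,\mathrm dX$ are independent standard normal. If $\|y\|\le\rho$, then

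$$\sum_{i\le N}|\ell_i(y)|\le\sqrt2\,\pi N^{3/2}\rho\le N/10 .$$

Complete $(\psi_i)$ to an orthonormal basis of $\mathbb L^2$, and let $\Psi_i(t)=\int_0^t\psi_i$. The partial sums $X^D=\sum_{i\le D}(\int\psi_i\,\mathrm dX)\Psi_i$ converge uniformly to $X$ almost surely [6]. For $D\ge N$, let $K=\{w\in\mathbb R^D:\|\sum_iw_i\Psi_i\|\le\rho\}$. Anderson's inequality and the classical Brownian small ball estimate give

$$\gamma_D(K/2)\ge\mathbb P(\|X\|_\infty\le\rho/2)\ge\mathrm e^{-LN}$$

with a universal $L$. So Lemma 3.2 applies.

Now let $D\to\infty$. Since spheres are null, Fatou's lemma gives

$$\int\mu(G_j|B(x,\rho))\,\mu(\mathrm dx)\le\mathrm e^{-cN},\qquad\int\mathrm e^{u_x(\rho)/2}\mu(\mathrm dx)\le\mathrm e^{3LN/2},$$

where $G_j=\{\sum_{i\le N}\ell_i^2\ge(1-\delta)N\}$. Also $\mu(G_j^c)\le\mathrm e^{-cN}$, by the chi-square tail bound.

Take $N+1$ equally spaced radii from $t_j/2$ to $t_j$. By Markov's inequality, summation over $j$ and inner regularity, there are $j_0$ and a compact set $A\subset\bigcap_{j\ge j_0}G_j$ with $\mu(A)\ge1-\eta$ such that, for $x\in A$ and $j\ge j_0$,

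$$u_x(t_j/4)\le4LN,\qquad\mu(G_j|B(x,\rho))\le\mathrm e^{-cN/2}\ \text{ at each of these radii}.$$

By convexity, the slope of $u_x$ on $[t_j/2,t_j]$ is at most $16LN/t_j$ in absolute value. So $\mu(B(x,\cdot))$ changes by a factor at most $\mathrm e^{8L}$ between consecutive radii. Hence $\mu(A|B(x,\rho))\le\mathrm e^{8L-cN/2}$ on all of $[t_j/2,t_j]$.

This proves (2.1) for any $\gamma<2$. As $u_x(\rho)=O(\rho^{-2})$ on $A$, Lemma 4.4(i) gives (2.2). ∎

**Proof of Theorem 2.2 under H3.** Given everything else, the size of the largest jump has a density, and $\|X-x\|^2$ is a nonconstant quadratic function of it. So spheres are null.

Choose $n_j\uparrow\infty$ so that Lemma 3.3 applies with $m^2=\ln(n_j/k_{n_j})$ and $\delta=\eta2^{-j-1}$, $j\ge1$, and let $G_j$ be the resulting set. Take a compact set $A\subset\bigcap_jG_j$ in the support of $\mu$, with $\mu(A)\ge1-\eta$. The theorem follows from Lemma 3.3, Lemma 4.4(ii) and (3.7). ∎

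**Proof of Theorem 2.3.** Remove the drift. We first show that

$$\limsup_{\rho\to0}\frac{\mu(B(x,2\rho))}{\mu(B(x,\rho))}<\infty\qquad\text{for }\mu\text{-almost all }x.\tag{3.8}$$

The zero path is an atom. Let $x$ have jumps $z_1,\dots,z_N$ at times $0<t_1<\dots<t_N<1$, and allow constants to depend on $x$. Perturbing the times by $c\rho^2$ and the sizes by $c\rho$ gives, for small $\rho$,

$$\mu(B(x,\rho))\ge c\rho^{2N}\prod_i\nu([z_i-c\rho,z_i+c\rho]).$$

Conversely, a path $y\in B(x,2\rho)$ with $q$ jumps must jump within $C\rho^2$ of each $t_i$. On each interval of constancy of $x$, it must also take a value within $C\rho$ of the value of $x$. So $N$ disjoint blocks of consecutive jumps of $y$ have sums within $C\rho$ of $z_1,\dots,z_N$. There are at most $(q+1)^{N+1}$ choices of blocks and, given $q$, times and sizes are independent.

Let $\tilde\nu=\sum_{j\ge1}2^{-j}(\nu/\nu(\mathbb R))^{*j}$, and let $Q$ be the number of jumps of $X$. Then

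$$\mu(B(x,2\rho))\le C\rho^{2N}\,\mathbb E\big[Q^N(Q+1)^{N+1}2^Q\big]\prod_i\tilde\nu([z_i-C\rho,z_i+C\rho]).$$

By differentiation of measures on $\mathbb R$, the ratio $\tilde\nu([z-t,z+t])/\nu([z-t,z+t])$ stays bounded as $t\to0$, for $\nu$-almost all $z$. With H4, this proves (3.8). A measure satisfying (3.8) has the Vitali covering property, and hence satisfies (1.1) ([15], Sect. 3.4).

Given the covariates, the variance of $\hat r_{n,k_n}(x)$ is $O(1/k_n)$. If $x$ is an atom, all its neighbors equal $x$ with probability tending to 1. Otherwise, let $x$ satisfy (1.1) and (3.8), and let $B_n$ be the smallest ball centered at $x$ of measure at least $2k_n/n$. It contains all the neighbors with probability tending to 1, and $\mu(B_n)\le Ck_n/n$ by (3.8). The expected absolute value of the conditional bias is thus at most

$$\frac n{k_n}\int_{B_n}|r-r(x)|\,\mathrm d\mu+o(1)=o(1).$$

Dominated convergence ends the proof. ∎

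**Proof of Lemma 3.1.** We use the representation and notation of Section 4.1. Conditionally on $\mathscr F$, restriction to a ball will be compared with the exponential tilt $Q_s$. Intervals of type 0 bound $s$ from below, those of type 1 bound it from above, and those of type 2 detect the tilt. The constants $c,C$ in this proof are universal and do not depend on $C_*$, which is taken large.

Let $N=N_0+N_1+N_2\le6m^{11/10}$ and $\tau=m^{17/20}$. Define

$$T=\sum_{I\text{ good of type }2}\xi_I\xi_I',\qquad\Omega_1=\Omega_0\cap\{T\ge-\tau\}.$$

The event $\Omega_1$ does not depend on $x$ or $\rho$. We have $\tau^2/(2N_2)\ge m^{3/5}/4$, so (4.1) and Hoeffding's inequality give $\mathbb P(\Omega_1^c)\le\mathrm e^{-2\sqrt m}$.

Let $x,\rho$ satisfy (3.3), and write $B=B(x,\rho)$ and $S=\|X-x\|^2$. Work conditionally on $\mathscr F$, at an outcome in $\Omega_0$ for which

$$\mathbb P(S\le\rho^2|\mathscr F)\ge\mathrm e^{-2\sqrt m}\mu(B).\tag{3.9}$$

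*Choice of the tilt.* By Lemma 4.2(i), $Q_s(S\le\rho^2)<1/2$ for $s\le1/a_0$. By (3.9), $\min S\le\rho^2$, so this probability tends to 1 as $s\to\infty$. Fix $s>1/a_0$ with $Q_s(S\le\rho^2)=1/2$.

Each $S_I$ has four states, so

$$\operatorname{var}_{Q_s}(sS_I)\le\mathbb E_{Q_s}(sS_I-s\min S_I)^2\le3\sup_{t\ge0}t^2\mathrm e^{-t}<2 .$$

Let $\bar S=\mathbb E_{Q_s}S$. By Chebyshev's inequality, $s|S-\bar S|\le3\sqrt N$ with $Q_s$-probability at least $3/4$. It follows that

$$s\rho^2\le s\bar S+3\sqrt N,\qquad Q_s\big(s\rho^2-6\sqrt N\le sS\le s\rho^2\big)\ge1/4 .$$

Put $\mathcal Z=\mathrm e^{s\rho^2}\mathbb E(\mathrm e^{-sS}|\mathscr F)$. Changing measure, we get

$$\tfrac14\mathrm e^{-6\sqrt N}\mathcal Z\le\mathbb P(S\le\rho^2|\mathscr F)\le\mathcal Z,\qquad\mathbb P(S\le\rho^2,\,T\ge-\tau|\mathscr F)\le\mathcal Z\,Q_s(T\ge-\tau).\tag{3.10}$$

*Upper bound on $s$.* The relative entropy of $Q_s$ with respect to the uniform law equals $s\rho^2-s\bar S-\ln\mathcal Z$. By (3.3), (3.9) and (3.10), it is at most

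$$M(\varepsilon_1)/C_*+2\sqrt m+3\sqrt N .$$

Under $Q_s$, the log odds ratio of the pair $(\xi_I,\xi_I')$ is $-8s\langle e_I,e_I'\rangle$. If $s\ge1/a_1$, this is at most $-8c_0$ for each good interval of type 1. Each such pair then contributes at least $c$ to the relative entropy, and the total is at least $cM(\varepsilon_1)$. This is impossible for large $C_*$.

Therefore $s<1/a_1$, and (3.3) gives

$$s\rho^2\le CN_2/C_*,\qquad sa_2\le C/C_*\le1/2 .\tag{3.11}$$

*The bias of $T$.* For a good interval $I$ of type 2, put

$$b=2s\langle w_I,e_I\rangle,\qquad b'=2s\langle w_I,e_I'\rangle,\qquad J=2s\langle e_I,e_I'\rangle\in[2c_0sa_2,1].$$

The law of $(\xi_I,\xi_I')$ is proportional to $\exp(-b\xi-b'\xi'-J\xi\xi')$. Hence

$$\mathbb E_{Q_s}\xi_I\xi_I'=\frac{\tanh b\tanh b'-\tanh J}{1-\tanh b\tanh b'\tanh J}\le5|bb'|-\frac J4\le sa_2\Big(20s\|w_I\|^2-\frac{c_0}2\Big).$$

Some choice of signs has $S\le\rho^2$, and always $\|w_I\|^2\le2S_I+8a_2$. So the sum of $\|w_I\|^2$ over these intervals is at most $2\rho^2+8C_0\varepsilon_2^2\le C\rho^2$. Using (3.11), then $s>1/a_0$ and (3.2),

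$$\mathbb E_{Q_s}T\le-c\,sa_2N_2\le-c\,N_0\,\varepsilon_2^2/\varepsilon_0^2\le-c\,m^{9/10}\le-2\tau .$$

Hoeffding's inequality gives $Q_s(T\ge-\tau)\le\exp(-m^{3/5}/4)$. Since $\sqrt N\le3m^{11/20}$, (3.10) yields

$$\mathbb P(S\le\rho^2,\,T\ge-\tau|\mathscr F)\le\mathrm e^{-2\sqrt m}\,\mathbb P(S\le\rho^2|\mathscr F).$$

*Conclusion.* Integrating, and adding the outcomes where (3.9) fails, we obtain

$$\mathbb P(\Omega_1,\,X\in B)\le2\mathrm e^{-2\sqrt m}\mu(B).$$

Let $G=\{y:\mathbb P(\Omega_1|X=y)\ge1/2\}$. Then $\mu(G^c)\le2\mathbb P(\Omega_1^c)$ and $\mu(G\cap B)\le2\mathbb P(\Omega_1,X\in B)$, which proves the lemma. ∎

**Proof of Lemma 3.2.** We use two classical facts.

- Under a standard Gaussian measure conditioned on a convex set, every 1-Lipschitz function $F$ satisfies $\operatorname{var}F\le1$ and $\ln\mathbb E\,\mathrm e^{\lambda(F-\mathbb EF)}\le\lambda^2/2$ (see [7, 17]).
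- For every Borel set $E$, $\int\exp(\operatorname{dist}(x,E)^2/4)\,\gamma_D(\mathrm dx)\le1/\gamma_D(E)$ (see [18]).

The second bound of the lemma follows from a shift argument, as in [11]. The set $x+K$ contains a translate of $K/2$ by a vector of length $d=\operatorname{dist}(x,K/2)$. By symmetry of $K$, we get $\gamma_D(x+K)\ge\mathrm e^{-d^2/2}\gamma_D(K/2)$, and the second fact applies. Jensen's inequality then gives

$$-\int\ln\gamma_D(x+K)\,\gamma_D(\mathrm dx)\le3LN.\tag{3.12}$$

Let $g$ have law $\gamma_D$. Given $g=x$, let $g'$ have law $\gamma_D(\,\cdot\,|x+K)$, with mean $a(x)$ and covariance $\Sigma(x)$. Let $\Pi$ be the projection on the first $N$ coordinates.

The conditional density of $w=g'-x$ is proportional to $\exp(-|w|^2/2-\langle x,w\rangle)\mathbf 1_K(w)$. Differentiating in $x$ gives $\nabla a=\mathrm{Id}-\Sigma$. Also $0\le\Sigma\le\mathrm{Id}$ by the first fact, and $a$ is odd. The Gaussian Poincaré inequality therefore yields

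$$\mathbb E|\Pi g'|^2\le\mathbb E\operatorname{tr}\big[\Pi\big(\Sigma+(\mathrm{Id}-\Sigma)^2\big)\big]=N-\mathbb E\operatorname{tr}[\Pi\Sigma(\mathrm{Id}-\Sigma)].\tag{3.13}$$

In particular, $\mathbb E|\Pi w|^2\le4N$. Separating the coordinates with $|g_i|\le4$ from the others,

$$|\mathbb E\langle\Pi g,\Pi w\rangle|\le\frac{4N}{10}+2N\big(\mathbb E\,g_1^2\mathbf 1_{\{|g_1|>4\}}\big)^{1/2}\le\frac N2 .$$

Gaussian integration by parts now gives

$$\mathbb E\operatorname{tr}[\Pi(\mathrm{Id}-\Sigma)]=\mathbb E\langle\Pi g,\Pi g'\rangle\ge N/2 .$$

Next, $-\ln\gamma_D(x+K)$ is the relative entropy of the conditional law of $g'$ with respect to $\gamma_D$. Gaussian laws maximize entropy for a given covariance, so it is at least $\frac12\sum_i(v_i-1-\ln v_i)$, where the $v_i$ are the eigenvalues of $\Sigma(x)$. Let $\kappa=\mathrm e^{-24L-1}$. By (3.12), the expected number of eigenvalues below $\kappa$ is at most $N/4$. Since $v(1-v)\ge\kappa(1-v)-\kappa\mathbf 1_{\{v<\kappa\}}$ on $[0,1]$, (3.13) gives

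$$\mathbb E|\Pi g'|^2\le(1-\kappa/4)N .$$

Finally, let $F(y)=|\Pi y|$. The function $x\mapsto\mathbb E(F(g')|g=x)$ has gradient $\mathbb E(\nabla F(g')|g=x)-\operatorname{cov}(F(g'),w|g=x)$, of norm at most 2. Apply the first fact conditionally on $g$, and then to this function of $g$. We get $\ln\mathbb E\,\mathrm e^{\lambda(F(g')-\mathbb EF(g'))}\le5\lambda^2/2$. Chernoff's bound proves the lemma with $\delta=\kappa/8$. ∎

**Proof of Lemma 3.3.** We show that a neighbor lacks certain jumps slightly larger than the radius of the ball.

Remove the drift, so that $X$ is the sum of its jumps. Their values form a Poisson process, and their times are independent and uniform. With $c_*=c_++c_-$, we have $\bar\nu(t)=c_*\ln(1/t)+O(1)$. The *size* of a jump $z$ means $|z|$.

Fix a large $\Lambda$, depending only on $\nu$. Call a jump *visible* if its size exceeds $\mathrm e^{-4\Lambda m}$, and *large* if it exceeds $\mathrm e^{-m/(2\Lambda)}$. Constants may depend on $\nu$ and $\delta$, but not on $m$ or on the number $K$ of Step 4. Let $\mathcal T$ be the set of paths with jumps in $\{f>0\}$ that satisfy the following conditions.

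- (a) For $\mathrm e^{-4\Lambda m}\le t\le\mathrm e^{-m/(2\Lambda)}$, the number of jumps of size above $t$ lies between $\frac{c_*}2\ln\frac1t$ and $2c_*\ln\frac1t$, and at most $\ln^2m$ jumps have size in $(t,tm^{20}]$.
- (b) The total variation is at most $m$, and that of the invisible jumps is at most $\mathrm e^{-2\Lambda m}$.
- (c) The visible jump times cut $[0,1]$ into intervals whose lengths $\ell$ satisfy $\ell\ge m^{-3}$ and $\sum\ln_+(1/(m\ell))\le Cm$.
- (d) No time interval of length $5/m$ contains three visible jumps with sizes within a factor $m^{20}$ of each other.

For a suitable $C$ and large $m$, we have $\mu(\mathcal T)\ge1-\delta/2$. Indeed, (a) follows from the law of large numbers and Poisson tail bounds, and the other conditions from Markov's inequality. In (c), the expected number of intervals shorter than $m^{-3}$ is $O(1/m)$ and the expected sum is $O(m)$. In (d), the expected number of triples is $O(m^{-1}\ln^2m)$.

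*Step 1: the measure of a ball.* Fix $x\in\mathcal T$ and $\mathrm e^{-\Lambda m}\le\rho\le\mathrm e^{-m/\Lambda}$, and let $B=B(x,\rho)$. By (a), there is $b\in[\rho m^{10},\rho m^{11}]$ such that no jump of $x$ has size within $b/m$ of $b$. Let $(t_i,z_i)_{1\le i\le N}$ be the jumps of $x$ of size above $b$, in time order. Then $cm\le N\le Cm$. Put $t_0=0$, $t_{N+1}=1$, $I_i=[t_i,t_{i+1})$ and $\ell_i=|I_i|$.

For a path $y$, let $y^\circ$ be the sum of its jumps of size at most $b$. Call $y^\circ$ *admissible* if its variation is at most $\rho$ on each of the two intervals of length $m^{-3}/2$ adjacent to $t_i$, for $1\le i\le N$. Note that $x^\circ$ is admissible. Let $\mathcal U$ be the set of paths $y$ such that $y^\circ$ is admissible and the jumps of size above $b$ are exactly

$$(t_i+\tau_i,\ z_i+\zeta_i)_{1\le i\le N},\qquad|\tau_i|\le m^{-10},\quad|\zeta_i|\le\rho m^2 .$$

We claim that $\mathcal T\cap B\subset\mathcal U$. If $y\in\mathcal T\cap B$, the visible parts of $x$ and $y$ are at distance at most $2\rho$. If one of them has a jump of size above $b$, the other must jump within time $m^{-10}$, since otherwise their squared distance would be at least $b^2m^{-10}/2$. By (c), their difference is constant on an interval of length $m^{-3}/2$ on each side of this pair. So the two jumps differ by at most $C\rho m^{3/2}$. By the choice of $b$, both have size above $b$. Admissibility follows from (b) and (c).

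For $y\in\mathcal U$, write $y-x=U+W$, where

$$U=\sum_i(z_i+\zeta_i)(\mathbf 1_{[t_i+\tau_i,1]}-\mathbf 1_{[t_i,1]}),\qquad W=\sum_i\zeta_i\mathbf 1_{[t_i,1]}+y^\circ-x^\circ .$$

By admissibility, $|W|\le2\rho+2m^{3/2}\|W\|$ within time $m^{-3}/2$ of each $t_i$. The support of $U$ has measure $O(m^{-9})$, and $|\zeta_i/z_i|\le m^{-8}$. By the Cauchy–Schwarz inequality,

$$\|y-x\|^2=q+O(m^{-3})(q+\rho^2),\qquad q=\sum_iz_i^2|\tau_i|+\|W\|^2 .$$

For admissible $y^\circ$, the inequality $q\le2\rho^2$ by itself implies the bounds on $\tau_i$ and $\zeta_i$ that define $\mathcal U$.

Let $\Pi$ be the orthogonal projection on the span of the $\mathbf 1_{[t_i,1]}$, $1\le i\le N$. Then

$$\|W\|^2=\|\Pi W\|^2+D^2,\qquad D^2=\|(\mathrm{Id}-\Pi)(y^\circ-x^\circ)\|^2=\sum_{i=0}^ND_i^2,$$

where the contribution $D_i^2$ of $I_i$ depends only on the jumps of $y^\circ$ in $I_i$.

Under $\mu$, the jumps of size above $b$ are independent of $y^\circ$. In the coordinates $(\tau,\zeta)$ they have density $(1+o(1))\mathrm e^{-\bar\nu(b)}\prod_if(z_i)$. The volume of $\{\sum_iz_i^2|\tau_i|+\|\Pi W\|^2\le R\}$ is proportional to $R^{3N/2}$, and its Laplace transform gives the constant. Put $s=3N/(2\rho^2)$ and

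$$V=\frac{\mathrm e^{-\bar\nu(b)}\rho^{3N}}{\Gamma(3N/2+1)}\prod_{i=1}^N\frac{2\sqrt\pi\,f(z_i)}{z_i^2\sqrt{\ell_i}} .$$

For admissible $y^\circ$ we obtain

$$\mu(\mathcal U\cap B\,|\,y^\circ)=(1+o(1))\,V\big(1-D^2/\rho^2+O(m^{-3})\big)_+^{3N/2}.\tag{3.14}$$

This is always at most $3V\mathrm e^{-sD^2}$. It is at least $\frac13V\mathrm e^{-sD^2}$ when $sD^2\le m^{1/3}$.

*Step 2: the small jumps.* By independence, $Z=\mathbb E[\mathrm e^{-sD^2};\,y^\circ\text{ admissible}]$ is a product $\prod_iZ_i$ over the intervals $I_i$. Call a jump *medium* if its size is in $(\rho m^{-5},b]$, and *tiny* if it is smaller.

The tiny jumps of a path in $\mathcal T$ have variation at most $\rho m^{-3}$. Under $\mu$, the same bound holds on a given $I_i$ with probability $1-O(m^{-2})$. Jumps with this total variation change $\sqrt sD_i$ by at most $m^{-2}$.

Let $p_i$ be the probability that there is no medium jump in $I_i$. Let $q_i$ be the number of medium jumps of $x$ in $I_i$, and let $L_i$ be the value of $\sqrt sD_i$ for $y^\circ=0$. Thus $L_i\le m^{-2}$ when $q_i=0$. We have

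$$Z_i\ge p_i(1-Cm^{-2})\,\mathrm e^{-(L_i+m^{-2})^2},\qquad\text{and}\qquad Z_i\ge p_i\,m^{-Cq_i}\ \text{ if }q_i\ge1.\tag{3.15}$$

The first bound comes from paths with no medium jump in $I_i$. For the second, let the medium jumps of $y$ in $I_i$ copy those of $x$, to within $m^{-30}$ in time and $\rho m^{-6}$ in value. Each copy has intensity at least $m^{-C}$, admissibility holds, and $\sqrt sD_i\le1$.

Since $\prod_ip_i\ge m^{-C}$ and $\sum_iq_i\le\ln^2m$, we get $Z\ge\exp(-\ln^4m)$. So the event $\{sD^2>m^{1/3}\}$ contributes at most $Z/2$ to $Z$. By (3.14),

$$\mu(B)\ge VZ/6,\qquad\mu(\mathcal T\cap B)\le3V.\tag{3.16}$$

*Step 3: a neighbor determines the radius.* Define

$$\Phi(y,t)=\sum_{\text{jumps }z\text{ of }y,\ |z|>mt}\big(3\ln(|z|/t)+\ln m\big).$$

By (c), $\sum_{i=1}^N\ln(m\ell_i)=O(m)$. Stirling's formula, (a), (b) and the matching of Step 1 then give

$$-\ln V=\Phi(y,\rho)+O(m)\qquad\text{for all }y\in\mathcal T\cap B,\tag{3.17}$$

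and in particular for $y=x$. If $\Lambda$ is large enough, (a) and (b) give, for $y\in\mathcal T$ and $t\le\mathrm e^{-m/\Lambda}$,

$$\Phi(y,\mathrm e^{-m/\Lambda})\le m^2/2,\qquad\Phi(y,\mathrm e^{-\Lambda m})\ge2m^2,\qquad\Phi(y,t/\mathrm e)-\Phi(y,t)\ge cm.\tag{3.18}$$

Let $\hat\rho(y)$ be the largest $t\in\{1,\mathrm e^{-1},\mathrm e^{-2},\dots\}$ with $\Phi(y,t)\ge m^2$.

Now let $x\in\mathcal T$, and let $\rho$ be any radius with $|u_x(\rho)-m^2|\le m$. Applying (3.16)–(3.18) at radius $\mathrm e^{-m/\Lambda}$ shows that $\rho\le\mathrm e^{-m/\Lambda}$. If $\rho<\mathrm e^{-\Lambda m}$, the same bounds at radius $\mathrm e^{-\Lambda m}$ give $\mu(\mathcal T|B)\le\delta$. This inequality also holds if $3V\le\delta\mu(B)$.

We shall choose $G\subset\mathcal T$, so these two cases are settled. In the remaining case, (3.16) gives $-\ln V=m^2+O(m)$. By (3.17) and (3.18), there is a constant $C_1$ such that

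$$\rho/C_1\le\hat\rho(y)\le C_1\rho\qquad\text{for all }y\in\mathcal T\cap B.\tag{3.19}$$

*Step 4: the missing jumps.* Let $K$ be large. Call a jump of $y$ *marked* if its size is in $[K\hat\rho(y),K^2\hat\rho(y)]$, and if the preceding and following visible jumps are both large and at time distances in $[1/m,2/m]$ from it. Let $G$ be the set of paths in $\mathcal T$ that have a marked jump.

The event $\{\hat\rho=t\}$ depends only on the jumps of size above $mt$. So, for $m>K^2$, the number of jumps in the size window is conditionally Poisson, with mean $c_*\ln K+o(1)$ as $t\to0$.

Given sizes satisfying (a), there are at least $cm$ large jumps and at most $Cm$ visible ones, at independent uniform times. By the Poisson limit theorem at scale $1/m$, any fixed number of jumps in the window are marked asymptotically independently, each with probability bounded below independently of $K$. Hence $\mu(G)\ge1-\delta$ if $K$, and then $m$, are large enough.

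Let $y\in G\cap B$. By Step 1 and (3.19), there is $i\ge1$ with $\ell_i\le5/m$ for which the following event $F_i$ occurs:

- $y$ has exactly one medium jump $(t,z)$ in $I_i$;
- $K/C_1\le|z|/\rho\le C_1K^2$, and $t$ is at distance at least $1/(2m)$ from the endpoints of $I_i$;
- the tiny jumps in $I_i$ have variation at most $\rho m^{-3}$.

Put $\kappa^2=sz^2(t-t_i)(t_{i+1}-t)/\ell_i$, so that $c|z|/\rho\le\kappa\le C|z|/\rho$. On $F_i$ we have $\sqrt sD_i\ge|\kappa-L_i|-m^{-2}$. Hence, integrating over the allowed $(t,z)$,

$$\pi_i:=\frac{\mathbb E[\mathrm e^{-sD_i^2};F_i]}{Z_i}\le\frac{p_i}{Z_i}\iint\exp\big(-(|\kappa-L_i|-m^{-2})_+^2\big)\,\mathrm dt\,\nu(\mathrm dz).$$

If $q_i=0$, (3.15) gives

$$\pi_i\le C\ell_i\int_{K/C_1}^\infty\mathrm e^{-cv^2}\frac{\mathrm dv}v .$$

These terms sum to at most $\delta/40$ when $K$ is large.

If $q_i\ge1$, then $q_i\le2$ by (d). With a constant $C_K$ depending on $K$, (3.15) gives

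$$\pi_i\le\frac{C_K}m\,\mathrm e^{-(L_i-C_K)_+^2}\min\big(m^C,\mathrm e^{(L_i+1)^2}\big)\le m^{-1/2}$$

for large $m$. Here the first term of the minimum is used when $L_i\ge(\ln m)^{2/3}$, and the second otherwise. There are at most $\ln^2m$ such indices.

By (3.14) and (3.16),

$$\mu(G\cap B)\le3VZ\sum_i\pi_i\le18\big(\delta/40+o(1)\big)\mu(B)\le\delta\mu(B).\qquad∎$$

## 4. AUXILIARY RESULTS

### 4.1. Random signs in a Lévy path

Let $\varepsilon_0,\varepsilon_1,\varepsilon_2>0$ satisfy $M(\varepsilon_l)\ge1$, and put $N_l=\lceil M(\varepsilon_l)\rceil$. Divide $[l/3,(l+1)/3]$ into $N_l$ equal intervals, said to be of *type* $l$.

**Lemma 4.1.** *There are universal constants $c_0\in(0,1)$ and $C_0$ such that, on a suitable probability space,*

$$X=X^0+\sum_I(\xi_Ie_I+\xi_I'e_I').$$

*Here $e_I$ and $e_I'$ are random functions supported by $I$, and the signs $\xi_I,\xi_I'$ are independent, uniform, and independent of $(X^0,(e_I,e_I')_I)$.*

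*Put $a_l=C_0\varepsilon_l^2/N_l$, and call an interval $I$ of type $l$ good if*

$$\|e_I\|^2\le a_l,\qquad\|e_I'\|^2\le a_l,\qquad\langle e_I,e_I'\rangle\ge c_0a_l .$$

*The intervals are good independently, each with probability at least $2c_0$.*

*Proof.* Consider an interval of type $l$, translated to $[0,h]$, and write $\varepsilon=\varepsilon_l$. Note that $1/6\le hM(\varepsilon)\le1/3$.

The increments of $X$ on this interval are the sum of three independent processes. Two of them, $Z$ and $Z'$, are centered Lévy processes with Gaussian variance $\sigma^2/2$ and Lévy measure $\frac12\nu|_{[-\varepsilon,\varepsilon]}$. The third carries the drift and the larger jumps.

The reversed process $Z^*(t)=Z(h)-Z((h-t)-)$ has the law of $Z$ ([4], Lemma II.2) and the same terminal value. Replacing $Z$ by $Z^*$ when an independent sign $\xi$ equals $-1$ thus preserves the law of $X$, and does not alter the path outside the interval. The result is $(Z+Z^*)/2+\xi e$, with $e=(Z-Z^*)/2$. Treat $Z'$ in the same way. Changing the signs of both $e'$ and $\xi'$ if necessary, we may assume that $\langle e,e'\rangle\ge0$.

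The function $e$ is almost everywhere symmetric about $h/2$. On $[0,h/2]$ it is half the difference of two independent copies of $Z$. So, for $t,t'\le h/2$,

$$\mathbb E\,e(t)e(t')=\tfrac14\varepsilon^2M(\varepsilon)\min(t,t'),\qquad\mathbb E\,e(t)^4\le\mathbb EZ(t)^4\le\varepsilon^4 .$$

With $a=\varepsilon^2h$, it follows that $\mathbb E\langle e,e'\rangle^2\ge ca^2$ and $\mathbb E\|e\|^4\le a^2$. The event $\{\max(\|e\|^2,\|e'\|^2)>Ca\}$ contributes at most $2a^2/C$ to the first expectation. Taking $C$ large, we find that with probability bounded below both squared norms are at most $Ca$ and $\langle e,e'\rangle\ge ca$. ∎

Let $\Omega_0$ be the event that at least $c_0N_l$ intervals of each type $l$ are good. By Hoeffding's inequality,

$$\mathbb P(\Omega_0^c)\le\sum_l\exp(-2c_0^2N_l).\tag{4.1}$$

Let $\mathscr F$ be generated by $X^0$, all the $e_I,e_I'$, and the signs of the intervals that are not good. For $x\in\mathbb L^2$, put $w_I=(X^0-x)\mathbf 1_I$. Then

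$$S=\|X-x\|^2=S^0+\sum_{I\text{ good}}S_I,\qquad S_I=\|w_I+\xi_Ie_I+\xi_I'e_I'\|^2,$$

where $S^0\ge0$ is $\mathscr F$-measurable. Given $\mathscr F$ and $s\ge0$, let $Q_s$ be the law on the signs of the good intervals that is proportional to $\mathrm e^{-sS}$. Under $Q_s$, the pairs $(\xi_I,\xi_I')$ are independent.

**Lemma 4.2.** *There is a universal $c_1>0$ such that, for all $x\in\mathbb L^2$:*

*(i) on $\Omega_0$, $Q_s(S\le c_1^2\varepsilon_0^2)\le\mathrm e^{-c_1N_0}$ for $0\le s\le1/a_0$;*

*(ii) $\mu(B(x,c_1\varepsilon))\le4\mathrm e^{-c_1M(\varepsilon)}$ whenever $M(\varepsilon)\ge1$;*

*(iii) under H1, every sphere centered at $x$ is $\mu$-null.*

*Proof.* Let $I$ be good of type 0. The average of $S_I$ over its four states is at least $\|e_I\|^2+\|e_I'\|^2\ge2c_0a_0$, so some state has $S_I\ge c_0a_0$. If another state has $S_I<c_0a_0$, then all four have $S_I\le25a_0$, and each has $Q_s$-probability at least $\mathrm e^{-25}/4$. In either case,

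$$Q_s(S_I\ge c_0a_0)\ge\mathrm e^{-25}/4 .$$

Hoeffding's inequality gives (i). For (ii), take $s=0$ and all $\varepsilon_l=\varepsilon$, and use (4.1).

For (iii), take all $\varepsilon_l=\varepsilon$ along a sequence with $M(\varepsilon)\to\infty$. Given $\mathscr F$ and the $\xi_I'$, the variable $S$ is affine in the $\xi_I$, with coefficients $2\langle e_I,w_I+\xi_I'e_I'\rangle$. For good $I$, this coefficient is nonzero for at least one value of $\xi_I'$. So the number $q$ of nonzero coefficients tends to infinity in probability. By Erdős's Littlewood–Offord inequality [12], each value of $S$ has conditional probability $O(q^{-1/2})$. ∎

### 4.2. Small balls with a random center

The following rough bound is enough for our purpose. The coding of Lévy paths is studied more precisely by Aurzada and Dereich [2].

**Lemma 4.3.** *For every Lévy process and $\mu$-almost every $x$, we have $u_x(\rho)\le\bar M(\rho)\ln^5(1/\rho)$ for all sufficiently small $\rho$.*

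*Proof.* Let $\rho=2^{-j}$, and write $X(t)=b_\rho t+J(t)+Z(t)$. Here $J$ is the sum of the jumps of size above $\rho$, $Z$ is a martingale with variance $t\rho^2M(\rho)$, and $b_\rho=O(1/\rho)$. Let $\bar Z$ be the step function obtained by sampling $Z$ on a regular grid with $\lceil j^2\bar M(\rho)\rceil$ cells.

By (3.1) and the inequalities of Markov and Doob, the following hold outside an event of probability $O(j^{-2})$:

$$\|Z-\bar Z\|\le\rho,\qquad\|Z\|_\infty\le j,\qquad J\text{ has at most }Cj^3\bar M(\rho)\text{ jumps}.$$

Almost surely, for large $j$, the path $X(t)-b_\rho t$ is therefore within $\rho$ of a step function bounded by $\rho^{-2}$, with at most $q=Cj^3\bar M(\rho)\le\rho^{-3}$ steps. Round its values to multiples of $\rho$ and its jump times to multiples of $\rho^{10}$. This shows that $X$ lies in one of at most $\rho^{-Cq}$ fixed balls of radius $2\rho$.

Those balls of measure less than $j^{-2}\rho^{Cq}$ have total measure at most $j^{-2}$. By the Borel–Cantelli lemma, almost surely $u_X(4\cdot2^{-j})\le Cj^4\bar M(2^{-j})$ for large $j$. Monotonicity and (3.1) give the result. ∎

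### 4.3. From balls to neighbors

**Lemma 4.4.** *Let $A$ be closed and $Y=\mathbf 1_A(X)$. Let $x$ belong to the support of $\mu$, and assume that all spheres centered at $x$ are $\mu$-null.*

*(i) If $\mu(A|B(x,\rho))=O(u_x(\rho)^{-2})$ as $\rho\to0$, then $\mathbb E\max_{k\le k_n}\hat r_{n,k}(x)\to0$.*

*(ii) Let $n_j\to\infty$ and $v_j=\ln(n_j/k_{n_j})$. If*

$$\sup\big\{\mu(A|B(x,\rho)):|u_x(\rho)-v_j|\le\sqrt{v_j}\big\}\to0,$$

*then $\mathbb E\hat r_{n_j,k_{n_j}}(x)\to0$.*

*The hypotheses of (i) and (ii) hold automatically when $x\notin A$.*

*Proof.* Let $R$ be the distance from $x$ to its $(k+1)$th neighbor. Given $R$, the first $k$ neighbors, in random order, are independent with law $\mu(\,\cdot\,|B(x,R))$. Hence

$$\mathbb E\hat r_{n,k}(x)=\mathbb E\,\mu(A|B(x,R)).$$

The variable $U=\mu(B(x,R))$ is the $(k+1)$th order statistic of $n$ uniform variables. So $\mathbb EU\le2k/n$ and $\mathbb EU^{-1}=n/k$. It follows that $u_x(R)-\ln(n/k)$ is tight, which proves (ii).

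For (i), split the expectation according to whether $U\le\sqrt{k/n}$. For $k\le n/2$, this gives $\mathbb E\hat r_{n,k}(x)\le C/\ln^2(n/k)$, with $C$ depending on $x$. Since $k\hat r_{n,k}$ is nondecreasing in $k$,

$$\mathbb E\max_{k\le k_n}\hat r_{n,k}(x)\le2\sum_{i:\,2^i\le2k_n}\mathbb E\hat r_{n,2^i}(x)=O\Big(\frac1{\ln(n/k_n)}\Big).$$

Finally, if $x\notin A$, small balls centered at $x$ do not meet $A$. ∎
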